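# Counting the ground states of vertex covering and matching on random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum vertex covers of a sparse random graph are shown to form only $e^{o(n)}$ clusters, at every average degree $c$. More generally, for two-valued spins with arbitrary pair interactions, the complexity at the ground-state energy is at most $3(\ln L)/L$ when $L$ spins may be flipped at a time. Maximum matchings behave differently. For $c>e$ their complexity is positive with probability tending to $1/2$, and zero otherwise, according to a parity of the leaf-removal core. The positive branch emerges continuously at $c=e$.

## Introduction

The cavity method describes a glassy optimization problem through its *states*, groups of locally optimal configurations joined by small rearrangements. The exponential growth rate of their number is the *complexity*. For a frustrated system, the method locates the ground-state energy at the point where the complexity falls to zero [1]. This vanishing is not a general law: the solutions of random 3-XOR-Sat can form exponentially many clusters [2].

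Zhou and Ou-Yang [3] drew attention to two closely related problems that seem to differ in this respect. For average degree $c<e$, leaf removal essentially solves both minimum vertex covering and maximum matching. For $c>e$, cavity calculations give zero ground-state complexity for covering [4], but a positive and continuously growing one for matching [3]. They asked (1) why the complexity of covering stays at zero after replica symmetry is broken, and (2) whether a glass transition in an optimization problem has to be discontinuous.

To our knowledge, neither prediction has been proved. Barthel and Hartmann [5] counted clusters of minimum covers numerically and suggested that their number is subexponential. Zdeborová and Mézard [6] argued that matching is replica symmetric, and related the complexity of [3] to the entropy of the leaf-removal core.

Rigorous work on covering has concentrated on large degrees. There, independent sets in a range of suboptimal sizes shatter into exponentially many clusters [7]. On random regular graphs of large degree, Ding, Sly and Sun [8] located the optimum at the zero of an explicit complexity function. At all degrees, Coja-Oghlan and Perkins [9] decomposed most of the Gibbs measure at positive temperature into a few Bethe states. That result does not count ground states, which may carry exponentially little Gibbs weight. The recent proof of the Mézard–Parisi formula for a class of diluted models [10] concerns the value of the free energy.

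We prove that the ground-state complexity of covering is zero at every $c$, with no assumption on how replica symmetry is broken. The reason is that its spins have two values and interact in pairs. The theorem therefore also applies to Max-Cut, Max-2-Sat and diluted Ising spin glasses, on Erdős–Rényi and random regular graphs alike. It also covers the metastable states just above the optimum.

For matching we prove that there is a continuous transition at $c=e$, but that it occurs in only half of the samples. In the other half, one unmatched vertex can travel through the core, and the complexity is zero. The lower bound in the glassy half ties the two problems together: it is $\ln 2$ times the difference between the minimum cover density and the maximum matching density.

## Model and cavity calculations

Let $G$ be a random simple graph on $V=\{1,\dots,n\}$, and let $B_r(x)$ be the ball of radius $r$ around $x$. We write *whp* for "with probability tending to one". We assume:

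- **(G1)** Graphs with the same degree sequence are equally likely.
- **(G2)** For every $r$ and $\eta>0$ there is $\Lambda$ such that whp, for all but $\eta n$ vertices $x$, the ball $B_r(x)$ has at most $\Lambda$ vertices and induces a tree.

These hold for $G(n,c/n)$ and for random $d$-regular graphs, for all fixed $c$ and $d$.

The energy of a configuration $\sigma\in\{0,1\}^V$ is
$$
\mathcal H(\sigma)=\sum_{v}h_v(\sigma_v)+\sum_{uv\in E(G)}J_{uv}(\sigma_u,\sigma_v). \tag{1}
$$
The real functions $h_v$ and $J_{uv}$ are drawn independently from two fixed laws. The law of $J$ is invariant under exchanging its arguments, and $J_{vu}(a',a)=J_{uv}(a,a')$. No moment condition is needed. We regard these functions as part of $G$.

Vertex covering is the case $h(a)=-a$, $J(a,a')=2aa'$. In a ground state, the vertices with $\sigma_v=1$ form a maximum independent set and the others form a minimum cover.

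Join two configurations if they have equal energy and differ in at most $L$ spins. A connected class is an *$L$-state* if none of its members can lower its energy by flipping at most $L$ spins. Let $\mathcal H_0=\min\mathcal H$, and let $N_L(\delta)$ be the number of $L$-states of energy at most $\mathcal H_0+\delta n$.

**Theorem 1.** *Assume (G1) and (G2).*

*(a) For every model (1) and every $L\ge3$ there is $\delta>0$ such that whp*
$$
\frac1n\ln N_L(\delta)\le \frac{3\ln L}{L}.
$$

*(b) For vertex covering and every $\varepsilon>0$ there is $\delta>0$ such that whp $N_2(\delta)\le e^{\varepsilon n}$. In particular, the minimum covers form $e^{o(n)}$ classes under exchanges of one vertex for another.*

Since $N_L(\delta)$ is nonincreasing in $L$, part (a) gives $N_L(\delta)=e^{o(n)}$ whenever $L=L(n)\to\infty$ and $\delta=\delta(n)\to0$. The bound in (a) cannot be replaced by zero at fixed $L$. For example, the ferromagnet on $G(n,1/n)$ gains a factor 2 in $N_L(0)$ from each component with more than $L$ vertices, and there are order $nL^{-3/2}$ such components.

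For matching the spins sit on edges, so Theorem 1 does not apply. Let $\mathcal M_L$ be the number of classes of maximum matchings of $G(n,c/n)$, where two are joined if their symmetric difference has at most $L$ edges.

Let $We^W=c$. For $c>e$ the equation $t=c\exp(-ce^{-t})$ has three roots $t_-<W<t_+$. Put
$$
\Sigma_-=\frac{\ln2}{2c}\,(t_-+t_++t_-t_+-2W-W^2),\qquad
\Sigma_+=\frac{\ln2}{2c}\,(t_+-t_-)(t_++t_--2).
$$
The *core* $K$ is obtained by repeatedly deleting a leaf together with its neighbour, and then discarding isolated vertices. Let $K_0$ be $K$ without those components that are odd cycles. Write $\operatorname{pm}$ for the number of perfect matchings.

**Theorem 2.** *If $c\le e$, then whp $\mathcal M_2=e^{o(n)}$. Let $c>e$, fix $\varepsilon>0$, and let $2\le L\le(1-\varepsilon)\ln n/\ln c$. Then $K_0$ has even order with probability tending to $1/2$, and whp the following hold.*

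*(a) If $K_0$ has odd order, then $\mathcal M_L=e^{o(n)}$.*

*(b) If $K_0$ has even order, then $\mathcal M_L=e^{o(n)}\operatorname{pm}(K_0)$ and*
$$
\Sigma_--o(1)\le \frac1n\ln\mathcal M_L\le\Sigma_++o(1).
$$
*Moreover $\Sigma_->0$ for all $c>e$, and $\Sigma_+=O((c-e)^{3/2})$ as $c\downarrow e$.*

Theorem 2 is proved in the appendix. The rest of this section proves Theorem 1. We select one configuration from each state by a local rule, and impose that rule as a bounded penalty in a Gibbs measure at very low temperature. We then show that the spins of this measure can be guessed one after another, with few errors beyond those the penalty pays for.

### One configuration per state

Fix $L\ge3$, and let $\sigma^A$ be $\sigma$ with the spins in $A$ flipped. Call $x$ a *defect* of $\sigma$ if $\sigma_x=0$ and there is a set $A$, inducing a tree in $G$, with
$$
|A|\le L,\qquad \min A=x,\qquad \mathcal H(\sigma^A)\le\mathcal H(\sigma).
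$$
Here $\min A$ refers to the vertex labels. Let $D(\sigma)$ be the number of defects. Counting only lexicographic local optima is a device familiar from satisfiability [11].

**Lemma 1.** *Every $L$-state contains a configuration with no defects. For vertex covering, so does every 2-state.*

*Proof.* Let $\sigma$ be the lexicographically largest member of the state, and suppose that $A$ witnesses a defect. Then $\sigma^A$ is lexicographically larger than $\sigma$. In an $L$-state the energy cannot decrease, so $\sigma^A$ belongs to the state, a contradiction.

For covering, identify $\sigma$ with $I=\{v:\sigma_v=1\}$. Stability under single flips shows that every member of a 2-state is a maximal independent set. Each edge inside $I\triangle A$ has an end in $A\setminus I$, and deleting that end lowers the energy. Such deletions give an independent set $I'$ with $I\triangle I'\subseteq A$ and $|I'|\ge|I|$. The last inequality is strict unless $I'=I\triangle A$.

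If $I\ne I'$, the forest induced on $I\triangle I'$ has fewer than $2|I'\setminus I|$ edges. Some $v\in I'\setminus I$ therefore has at most one neighbour in $I$. By maximality it has exactly one, and that neighbour lies outside $I'$. Exchanging the two stays within the state and reduces the difference from $I'$, as in the search procedure of [5]. Repeating this shows that $I'$ is in the state. Hence $|I'|=|I|$ and $I'=I\triangle A$, again a contradiction. ∎

Let $\mathcal N$ count the configurations with no defects and energy at most $\mathcal H_0+\delta n$. By Lemma 1, both parts of Theorem 1 follow if, for each $L\ge 3$ and a suitable $\delta>0$, whp
$$
\ln\mathcal N\le 3n(\ln L)/L. \tag{2}
$$
For part (b), one takes $L$ large in terms of $\varepsilon$.

Consider the measure
$$
\mu(\sigma)=Z^{-1}e^{-\beta\mathcal H(\sigma)-bD(\sigma)},\qquad b=\ln L .
$$
Write $\operatorname{Ent}$ for Shannon entropy and $\mu(D)$ for the mean of $D$. We have $Z\ge\mathcal Ne^{-\beta(\mathcal H_0+\delta n)}$ and $\ln Z=\operatorname{Ent}(\mu)-\beta\mu(\mathcal H)-b\mu(D)$. Therefore
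$$
\ln\mathcal N\le\beta\delta n+\operatorname{Ent}(\mu)-b\mu(D). \tag{3}
$$

### Constants and pinning

Put $\eta=1/(10L)$. Given an integer $\Lambda$, call a ball *small* if it has at most $\Lambda$ vertices, induces a tree, and has $|J|\le\Lambda$ on all its edges.

- An oriented edge $(u,z)$ is *tame* if $B_{6L}(u)$ is small.
- A vertex $x$ is *tame* if $B_{7L}(x)$ is small and every positive value of $\mathcal H(\sigma^A)-\mathcal H(\sigma)$, over all $\sigma$ and $A\subseteq B_{L-1}(x)$, is at least $1/\Lambda$.

Fix $\Lambda$ so that whp at most $\eta n$ vertices are not tame. To see that this is possible, apply (G2) with radius $14L$ and exceptional fraction $\eta/2$. The remaining balls have finitely many shapes. In each of them the conditions on $h$ and $J$ involve finitely many finite random variables, so they fail with probability at most $\eta/4$ for large $\Lambda$. Given the graph, each failure event is independent of all but boundedly many others, and Chebyshev's inequality applies.

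Now set, in this order,
$$
\Gamma=e^{6b\Lambda},\quad \kappa=\frac{\eta}{8L\Lambda},\quad \theta=\frac12\Big(\frac\kappa\Gamma\Big)^{\Lambda},\quad \beta=2\Lambda\Big(b\Lambda+\ln\frac1\theta\Big),\quad \delta=\frac{b}{20L\beta}. \tag{4}
$$
It is essential that $\Gamma$, $\kappa$ and $\theta$ do not depend on $\beta$.

We remove long-range correlations by pinning [12]. Let $R_G(y)=B_{2L+1}(y)$ if this ball has at most $2\Lambda$ vertices, and $R_G(y)=\emptyset$ otherwise. Let $m=\lceil\sqrt n\rceil$. Given $G$, draw independently a uniform $k\in\{0,\dots,m-1\}$, uniform vertices $y_1,y_2,\dots$, and $\sigma\sim\mu$. Put
$$
P=\bigcup_{i\le k}R_G(y_i),\qquad \Pi=(k,y_1,\dots,y_k,\sigma_P),\qquad \nu=\mu(\,\cdot\mid\xi_P=\sigma_P).
$$
Here $\xi$ denotes a generic configuration. Given $G$ and $\Pi$, the law of $\sigma$ is $\nu$. For an assignment $s$ of some of the spins, $\nu(s)$ denotes its marginal probability.

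Consider the total variation distance between the $\nu$-law of $(\xi_{R_G(y)},\xi_{R_G(y')})$ and the product of its two marginals. Let $\chi_G(y,y')$ be its mean over $\Pi$. For every $G$,
$$
\frac1{n^2}\sum_{y,y'}\chi_G(y,y')\le\sqrt{\Lambda/m}. \tag{5}
$$
Indeed, let $a_j\in[0,2\Lambda\ln2]$ be the conditional entropy of $\sigma_{R_G(y_{j+1})}$ given $y_1,\dots,y_{j+1}$ and the spins on the first $j$ sets. Then $a_j-a_{j+1}$ is the conditional mutual information of two further random sets after $j$ pinnings. Its average over $j<m$ is at most $2\Lambda/m$. The inequalities of Pinsker and Jensen give (5).

### The cavity inequality

For a tame edge $(u,z)$, let $Q_u$ be the ball of radius $2L$ around $u$ in $G-uz$. Call $(u,z)$ *good* if
$$
\nu(s)\ge\Gamma^{-1}\,\nu(s_U)\,\nu(s_u,s_z)-\theta/\Lambda \tag{6}
$$
for every $U$ with $u\in U\subseteq Q_u$ and every $s\in\{0,1\}^{U\cup\{z\}}$. Otherwise call it *bad*.

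The next lemma is a version of the Bethe property of [9] that tolerates the penalty $D$, with a loss $\Gamma$ independent of the temperature.

**Lemma 2.** *The number $Y$ of bad tame edges satisfies $\mathbb EY=o(n)$.*

*Proof.* Implied constants may depend on $L,\Lambda,\beta$, but not on $n$.

Call two tame edges $(u,z)$ and $(u',z')$ *far* if $\operatorname{dist}(u,u')>6L$. For such a pair, let $G^0$ be $G$ with both edges deleted. Let $G'$ be $G^0$ with the edges $uz'$ and $u'z$ added, carrying $J_{uz'}=J_{uz}$ and $J_{u'z}=J_{u'z'}$. Define $\mu^0$ and $\mu'$ on these graphs as $\mu$ was defined on $G$.

In $G^0$ the balls of radius $2L+1$ around the four endpoints are disjoint. For each endpoint $v$, let $X_v$ be the spins on its ball of radius $2L$ in $G^0$.

Whether $y$ is a defect depends only on the energy terms that involve $B_{L-1}(y)$, the edges meeting this ball, and the spins in $B_L(y)$. It can therefore differ among the three graphs only if $y$ is within distance $L-1$ of an endpoint. Consequently
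$$
\mu\propto\mu^0\,f(X_u,X_z)\,f'(X_{u'},X_{z'}),\qquad
\mu'\propto\mu^0\,g(X_u,X_{z'})\,g'(X_{u'},X_z), \tag{7}
$$
where all four factors are bounded above and below by positive constants. Moreover
$$
f=\exp\{-\beta J_{uz}(\xi_u,\xi_z)-b\,d(X_u,X_z)\},\qquad |d|\le\Lambda .
$$

Condition $\mu^0$ and $\mu'$ on $\xi_P=\sigma_P$ to obtain $\nu^0$ and $\nu'$. The relations (7) also hold for $\nu,\nu^0,\nu'$. Let $\chi$ be the distance from independence of $(X_u,X_z)$ and $(X_{u'},X_{z'})$ under $\nu$, that is, the total variation distance to the product of the two marginals. Let $\chi'$ be the same quantity for $(X_u,X_{z'})$ and $(X_{u'},X_z)$ under $\nu'$.

Reweighting by a function bounded above and below changes total variation distances by at most a constant factor. Reweighting a product measure by a product function gives a product measure. The first relation in (7) thus shows that the $\nu$-law of $(X_u,X_z)$ is within $O(\chi)$ of its $\nu^0$-law reweighted by $f$. The second shows that $X_u$ and $X_z$ are within $O(\chi')$ of independence under $\nu^0$. So the $\nu$-law of $(X_u,X_z)$ is within $O(\chi+\chi')$ of
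$$
\tilde\rho\propto\nu^0(X_u)\,\nu^0(X_z)\,e^{-\beta J_{uz}(\xi_u,\xi_z)-b\,d}.
$$

Let $\rho$ be the same probability measure with $d$ omitted. Then $e^{-2b\Lambda}\rho\le\tilde\rho\le e^{2b\Lambda}\rho$. Under $\rho$, the spin $\xi_z$ is independent of $X_u$ given $\xi_u$, so $\rho(s)\ge\rho(s_U)\rho(s_u,s_z)$. It follows that $\tilde\rho(s)\ge\Gamma^{-1}\tilde\rho(s_U)\tilde\rho(s_u,s_z)$. Hence $(u,z)$ is good whenever $\chi+\chi'$ is below a positive constant.

The set $R_G(u)$ contains the sites of $X_u$ and $X_z$, and likewise for $u'$. Thus $\mathbb E[\chi\mid G]\le\chi_G(u,u')$. In the same way $R_{G'}(u)$ contains the sites of $X_u,X_{z'}$, and $R_{G'}(u')$ contains those of $X_{u'},X_z$. The sets pinned in $G$ and in $G'$ coincide unless some $y_i$ lies within distance $2L+1$ of an endpoint, which has probability $O(m/n)$. Also $\mu=O(\mu')$ pointwise, by (7). So $\mathbb E[\chi'\mid G]=O(\chi_{G'}(u,u')+m/n)$, and Markov's inequality gives
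$$
\mathbb P\big((u,z)\text{ is bad}\mid G\big)=O\big(\chi_G(u,u')+\chi_{G'}(u,u')+m/n\big). \tag{8}
$$

Sum (8) over far pairs and take expectations. The degrees of $u$ and $u'$ are at most $\Lambda$, so by (5) the first and third terms contribute $o(n^2)$. The map
$$
(G,(u,z),(u',z'))\mapsto(G',(u,z'),(u',z))
$$
is injective and preserves degrees. By (G1) and the independence of the couplings, it preserves probability. The second term therefore contributes at most $\Lambda^2\,\mathbb E\sum_{u,u'}\chi_G(u,u')=o(n^2)$.

At most $\Lambda^3n$ ordered pairs of tame edges are not far. Hence $\mathbb EY^2=o(n^2)$. ∎

### Forced flips

Let $x$ be tame. Root the tree $T=B_L(x)$ at $x$ and orient its edges away from $x$. All these edges are tame. A pair of spin values on an edge is *rare* if its $\nu$-probability is less than $\kappa$.

Suppose that $\sigma_x=0$. Grow a set $A\subseteq T$ from $\{x\}$ by the following rule: if $u\in A$, $z$ is a child of $u$, and $(1-\sigma_u,\sigma_z)$ is rare on $(u,z)$, add $z$ to $A$. Thus $A$ consists of the flips forced by flipping $x$.

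**Lemma 3.** *(i) Every $y\in A\setminus\{x\}$ satisfies $\nu(\xi_x=1,\xi_y=\sigma_y)<L\kappa$.*

*(ii) Suppose that all edges of $T$ are good, that $\sigma$ has no rare pair on $T$, that $\nu(\xi_x=1)\ge(L+1)\kappa$, and that $|A|\le L$. Then $\mathcal H(\sigma^A)\le\mathcal H(\sigma)$.*

*Proof.* Let $y\in A\setminus\{x\}$. Suppose that $\xi_x=1$ and that $\xi$ agrees with $\sigma$ somewhere on the path from $x$ to $y$. At the first such vertex $z$, with parent $u$, the configuration $\xi$ shows the rare pair $(1-\sigma_u,\sigma_z)$. The path has at most $L$ edges, so this event has probability less than $L\kappa$. This proves (i).

For (ii), let $s$ be the restriction of $\sigma^A$ to $T$. We claim that $s$ has no rare pair. On an edge disjoint from $A$ this is assumed. On an edge leaving $A$ it follows from the growth rule. On an edge inside $A$, the preceding paragraph shows that the pair has probability at least $\nu(\xi_x=1)-L\kappa\ge\kappa$.

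Add the vertices of $T$ one at a time in breadth-first order. At each step apply (6), with $U$ the set already added and $z$ the new vertex. This gives
$$
\nu(s)\ge(\kappa/\Gamma)^{\Lambda}-\Lambda\cdot\theta/\Lambda=\theta .
$$

Since $A$ is connected and $|A|\le L$, we have $A\subseteq B_{L-1}(x)$. Flipping $A$ in any configuration that agrees with $\sigma$ on $T$ therefore changes the energy by the same amount $\Delta=\mathcal H(\sigma^A)-\mathcal H(\sigma)$. It changes $D$ by at most $|B_{2L}(x)|\le\Lambda$. Also $A\cap P=\emptyset$, because $\nu(s)>0$. Hence
$$
\theta\le\nu(s)\le e^{-\beta\Delta+b\Lambda}\,\nu(\sigma_T)\le e^{-\beta\Delta+b\Lambda}.
$$
By (4), $\Delta\le1/(2\Lambda)$. As $x$ is tame, $\Delta\le0$. ∎

### The entropy bound

Let $S$ contain each vertex with probability $t=(\ln L)/L$, independently of everything else. Reveal $\Pi$, $S$ and $\sigma_S$, and then reveal $\sigma_1,\sigma_2,\dots$ in order. Before $\sigma_x$ is revealed, call a vertex $y\in B_L(x)\setminus\{x\}$ *known* if $y<x$ or $y\in S$. We guess $\sigma_x=0$ if
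$$
\nu(\xi_x=1)<(L+1)\kappa,\quad\text{or}\quad\nu(\xi_x=1,\xi_y=\sigma_y)<L\kappa\ \text{ for some known }y .
$$
Otherwise we guess $\sigma_x=1$. Let $q_x$ be the probability of a wrong guess, given $G$.

Suppose that $x$ is tame and all edges of $T$ are good. Given $\Pi$, the probability that $\sigma_x=1$ while we guess 0 is at most $(L+1)\kappa+2\Lambda L\kappa$. The probability that $\sigma$ has a rare pair on $T$ is at most $4\Lambda\kappa$. These bounds sum to at most $\eta$.

In every other case of error, $\sigma_x=0$, we guess 1, and $\sigma$ has no rare pair on $T$. By Lemma 3(i), $A$ contains no known vertex. Thus $\min A=x$, and $S$ misses $A\setminus\{x\}$. There are two possibilities.

- If $|A|\le L$, then $x$ is a defect by Lemma 3(ii).
- If $|A|>L$, then $S$ misses a set of at least $L$ vertices determined by $G$, $\Pi$ and $\sigma$. This has probability at most $(1-t)^L\le1/L$.

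A bad tame edge lies in at most $\Lambda$ of the trees $T$. By Lemma 2 and Markov's inequality, whp $\Lambda\,\mathbb E[Y\mid G]\le\eta n$. Allowing also for the vertices that are not tame, we obtain whp
$$
\sum_xq_x\le\mu(D)+n/L+3\eta n .
$$

The binary entropy function satisfies $H_2(q)\le bq+\ln(1+e^{-b})\le bq+1/L$. By the chain rule and Fano's inequality,
$$
\operatorname{Ent}(\mu)\le(2\Lambda m+tn)\ln2+\sum_xH_2(q_x)
\le b\mu(D)+\frac{n\ln L}{L}\Big(\ln2+1.3+\frac1{\ln L}\Big)+o(n).
$$
For $L\ge3$ the last bracket is less than $2.91$. Since $\beta\delta=0.05(\ln L)/L$, inequality (3) now gives (2). This proves Theorem 1. ∎

## Conclusion

The ground-state complexity of vertex covering vanishes at every average degree, and Lemma 3 shows why. With two spin values and pair interactions, a flip that conflicts with a neighbour can be repaired in only one way. Either the resulting cascade is short, and is a move within the state, or it is long, and a sparse sample of other spins predicts the original one. Neither case leaves an extensive amount of information to distinguish states. In a matching, a vertex that loses its partner may have several replacements, and this alternative breaks down.

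Theorem 2 answers the second question of [3]: a transition to exponentially many ground states can be continuous. It also shows that the complexity of matching is not self-averaging, so no single function of $c$ can describe it in all typical samples.

Several questions are left open here. The simulations of [5] suggest far fewer clusters of minimum covers than our bound $e^{o(n)}$. For matching, we have bounded the growth rate of $\operatorname{pm}(K_0)$ without evaluating it, and we have not treated the even case for moves longer than those in Theorem 2.

## Appendix: states of maximum matchings

Let $G=G(n,p)$ with $p=c/n$. Write $|M^*(H)|$ and $\tau(H)$ for the maximum matching size and the minimum cover size of a graph $H$. Write $r(H)$ for its largest number of vertex-disjoint cycles. The expected number of cycles of any bounded length in $G$ is bounded, so whp $r(G)=o(n)$.

Let the core $K$ have $n_K$ vertices, $m_K$ edges, and $X$ components that are odd cycles. We use two published results.

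**(F1)** [13, 14, 15] The core does not depend on the order of removals. Given its vertex set and $m_K$, it is uniform among graphs of minimum degree at least two. For $c\le e$, whp $m_K=o(n)$. For $c>e$, with $\omega=t_+-t_-$, we have in probability
$$
\frac{n_K}n\to\frac{\omega(1-t_-)}c,\qquad \frac{m_K}n\to\frac{\omega^2}{2c},\qquad \frac{|M^*(G)|}n\to1-\frac{t_-+t_++t_-t_+}{2c}.
$$

**(F2)** [16] Take a uniform graph of minimum degree at least two, with $N\to\infty$ vertices and a prescribed number of edges, whose average degree is bounded and bounded away from two. Whp its maximum matching size is $\lfloor(N-X)/2\rfloor$, where $X$ counts its odd-cycle components.

### The constants

For $c>e$, the map $t\mapsto c\exp(-ce^{-t})$ is increasing and bounded, has one inflection point, and has slope $W^2>1$ at $W$. It therefore has exactly three fixed points and lies below the diagonal on $(t_-,W)$. The decreasing map $t\mapsto ce^{-t}$ permutes the fixed points, so $t_\pm=ce^{-t_\mp}$.

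Let $\psi(t)=c\exp(-ce^{-t})+c(1+t)e^{-t}$. Its derivative $ce^{-t}(c\exp(-ce^{-t})-t)$ is negative on $(t_-,W)$. Hence
$$
\Sigma_-=\frac{\ln2}{2c}\big(\psi(t_-)-\psi(W)\big)>0.
$$

From $t_+/t_-=e^\omega$ we get
$$
t_-+t_+=\omega\coth(\omega/2)>2,\qquad t_-t_+=\frac{(\omega/2)^2}{\sinh^2(\omega/2)},\qquad c^2=t_-t_+e^{t_-+t_+}.
$$
Thus $(m_K-n_K)/n\to\Sigma_+/\ln2>0$, and (F2) applies to $K$. In particular, whp $K_0$ has a perfect matching if its order is even. As $c\downarrow e$ the roots merge, with $\ln c=1+\omega^2/24+O(\omega^4)$. So $\Sigma_+=O(\omega^3)=O((c-e)^{3/2})$.

### Reduction to the core

Call a vertex *inessential* if some maximum matching misses it. A *slide* matches an unmatched vertex to a neighbour and releases that neighbour's partner. It changes two edges. Let $F$ be the subgraph formed by the edges of $K$ with no end inessential in $G$.

**Lemma 4.** *Maximum matchings of $G$ restrict to maximum matchings of $K$, and each maximum matching of $K$ arises in this way. Fix a maximum matching $M_0$ of $G$. Every maximum matching can be moved by slides to one that differs from $M_0$ only on disjoint cycles of $F$.*

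*Proof.* Let $\ell$ be a leaf with neighbour $y$. Every maximum matching covers $y$, and deleting its edge at $y$ leaves a maximum matching of $G-\ell-y$. Conversely, any maximum matching of $G-\ell-y$ extends by the edge $\ell y$. The first assertion follows by induction.

It also follows that inessential vertices of $G-\ell-y$ are inessential in $G$. If an alternating cycle of a maximum matching passes through $y$, then $\ell$ is unmatched, so the partner of $y$ is inessential. By induction, an alternating cycle with no inessential vertex lies in $K$, and hence in $F$.

Now let $M$ be maximum. The components of $M\triangle M_0$ are even paths and even cycles. Each path can be flipped by slides. It remains to flip a cycle $C$ that contains an inessential vertex $v$, and we use the manoeuvre of [17].

Comparing $M$ with a maximum matching that misses $v$ gives an alternating path from an unmatched vertex to $v$. This path first enters $C$ by an edge $uw\notin M$, with $w\in C$. Slide along it until $u$ is unmatched. Match $u$ to $w$, and slide around $C$ until $w$ is matched to its other neighbour on $C$. This releases $u$ again. Undoing the initial slides leaves $M\triangle C$. ∎

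The core has at most $r(G)$ components, so its cycle space has dimension at most $m_K-n_K+r(G)$. Lemma 4 gives
$$
\mathcal M_L\le\mathcal M_2\le\min\{2^{|E(F)|},\ 2^{m_K-n_K+r(G)}\}. \tag{9}
$$
This proves the assertion for $c\le e$, and the upper bound $\Sigma_+$. From now on $c>e$.

Suppose that $K_0$ has a perfect matching. Every maximum matching of $G$ then restricts to a perfect matching of $K_0$. The vertices of the odd-cycle components are inessential, so $F\subseteq K_0$, and Lemma 4 gives $\mathcal M_L\le\operatorname{pm}(K_0)$.

A move of at most $L$ edges changes the restriction to $K_0$ by cycles of length at most $L$. If $G$ has $C_L$ such cycles, each class therefore has at most $2^{C_L}$ different restrictions. Since $\mathbb EC_L=O(c^L)=o(n)$, whp in the even case
$$
\mathcal M_L=e^{o(n)}\operatorname{pm}(K_0). \tag{10}
$$

### The even case

**Lemma 5.** *If $H$ has a perfect matching, and $\gamma(H)=\tau(H)-|V(H)|/2$, then $\operatorname{pm}(H)\ge2^{\gamma(H)-r(H)}$.*

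*Proof.* Deleting both ends of an edge decreases $\gamma$ by at most one. If $\operatorname{pm}(H)\ge2$, some vertex has different partners in two perfect matchings. Some edge at that vertex then lies in at least one, and at most half, of the perfect matchings. Deleting its ends at least halves $\operatorname{pm}$. By induction it suffices to prove that
$$
\gamma(H)\le\max\{r(H)-1,0\}\quad\text{when }\operatorname{pm}(H)=1.
$$

We use induction again, and may assume that $H$ is connected and nonempty. Deleting a leaf and its neighbour leaves $\gamma$ unchanged, so assume that there is no leaf. By Kotzig's theorem [18], a unique perfect matching contains a bridge $uv$. Its two sides $H_1\ni u$ and $H_2\ni v$ both contain cycles, as $H$ has no leaf. Hence
$$
\gamma(H)\le1+\gamma(H_1-u)+\gamma(H_2-v)\le r(H_1)+r(H_2)-1\le r(H)-1.\qquad∎
$$

Leaf removal preserves $\tau-|M^*|$, and each odd-cycle component contributes one to this difference. Since $X\le r(G)$, Lemma 5 shows that whp in the even case
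$$
\log_2\operatorname{pm}(K_0)\ge\tau(G)-|M^*(G)|-o(n). \tag{11}
$$

It remains to bound $\tau(G)$ below by its replica-symmetric value [19]. We include a short instance of the interpolation method [20].

For $0\le s\le1$, take $G(n,sc/n)$ and keep each vertex independently with probability $e^{-(1-s)W}$. Let $\alpha_s$ be the independence number of the graph on the kept vertices. Let $f_s$ count the vertices that lie in all its maximum independent sets. Deleting a vertex lowers $\alpha_s$ exactly when it is one of these, and adding an edge does so exactly when both ends are. Differentiating the product measure gives
$$
\frac{d}{ds}\mathbb E\alpha_s=\mathbb E\Big[Wf_s-\frac{c}{n-sc}\binom{f_s}2\Big]\le\frac{nW^2}{2c}+\frac c2 .
$$
As $\mathbb E\alpha_0=nW/c$, we get $\mathbb E\alpha_1\le n(2W+W^2)/(2c)+O(1)$. The vertex-exposure martingale shows that $\alpha_1=n-\tau(G)$ is concentrated. So whp
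$$
\frac{\tau(G)}n\ge1-\frac{2W+W^2}{2c}-o(1).
$$
With (F1), (10) and (11), this gives the lower bound $\Sigma_-$ and proves part (b).

### Parity and the odd case

We first bound the number $n_\circ$ of vertices in cycle components of $K$. Condition on $V(K)$ and $m_K$. Choose an oriented edge $(a,a')$ of a cycle component, and an oriented edge $(u,v)$ with $\deg_Ku\ge3$. There are at least $2n_\circ(2m_K-2n_K)$ choices. Replace these edges by $ua$ and $a'v$.

The new graph and the oriented edge $(a',v)$ determine the original graph and the choice: walk from $a'$ away from $v$ until the first vertex of degree at least three, which is $u$. By uniformity, the conditional mean of $n_\circ$ is at most $m_K/(2m_K-2n_K)$. So whp $n_\circ=o(n)$.

Let $K_1$ be $K$ without its cycle components. An *insertion* takes an isolated vertex $w$ of $G$ and an edge $uv$ of $K_1$, and replaces that edge by the path $uwv$. The same leaf removals apply to the resulting graph $G^*$, so its core is $K$ with $uv$ subdivided. An insertion thus reverses the parity of $K_0$. It also multiplies the probability of the graph by $p/(1-p)$.

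**Lemma 6.** *If $G^*$ results from a uniformly chosen insertion, its law is within $o(1)$ of the law of $G$ in total variation.* (If no insertion exists, put $G^*=G$.)

*Proof.* Let $\lambda(G)$ be the number of available insertions, multiplied by $p/((1-p)n)$. The fraction of isolated vertices tends to $e^{-c}$. By (F1) and the bound on $n_\circ$, $\lambda(G)$ tends in probability to a constant $\lambda_0>0$. It also converges in $L^1$, since $\lambda(G)=O(|E(G)|/n)$.

Let $ng(G)$ count the insertions that produce $G$. They correspond to the vertices of $K_1$ that have degree two in $G$ and nonadjacent neighbours. For every function $\varphi$,
$$
\mathbb E[g(G)\varphi(G)]=\mathbb E[\lambda(G)\varphi(G^*)]. \tag{12}
$$
We have $0\le g\le1$. An insertion changes $ng$ by at most the maximum degree plus three, which is $o(n)$ whp. Taking $\varphi=1$ and then $\varphi=g$ in (12) gives $\mathbb Eg\to\lambda_0$ and $\mathbb Eg^2\to\lambda_0^2$. Thus $g\to\lambda_0$ in $L^2$. Now (12) yields $\mathbb E\varphi(G)-\mathbb E\varphi(G^*)\to0$, uniformly over $0\le\varphi\le1$. ∎

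Since an insertion reverses the parity, each parity has probability tending to $1/2$.

Finally, suppose that $K_0$ has odd order. By Lemma 6 and (F2), outside an event of probability $o(1)$ its subdivision in $G^*$ has a perfect matching. This matching pairs $w$ with $u$ or with $v$, so $K_0-u$ or $K_0-v$ has a perfect matching. By Lemma 4, $u$ or $v$ is inessential in $G$. That is, $uv\notin E(F)$.

The edge $uv$ was uniform in $K_1$, and $n_\circ=o(n)$. Markov's inequality shows that whp $|E(F)|=o(n)$ in the odd case. Part (a) now follows from (9), and Theorem 2 is proved. ∎
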